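# Optimal measures and Markov transition kernels with bounded randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belavkin showed that measures maximizing expected utility under an information constraint are mutually absolutely continuous if the information functional has a strictly convex dual. He deduced that deterministic Markov kernels are strictly sub-optimal. We give necessary and sufficient conditions for both conclusions, extend the separation to kernels with at most $k$ outputs per input, and determine how large it can be. For Shannon information at level $\lambda$, the largest excess information of such kernels is asymptotic to $g(\lambda/\ln k)$, where $g(\mu)$ is the entropy of the geometric distribution with mean $\mu$. For $n$ independent copies of a non-degenerate finite problem, the excess is $\ln(1+\sqrt n/\ln k)+O(1)$. For information defined by a superlinear convex function $t\psi(t)$, the separation can be infinite if and only if $\psi(t\psi(t))/\psi(t)$ is unbounded at infinity. The critical growth is $\psi(t)=\exp(c\sqrt{\ln t})$, where bounded randomness costs exactly the factor $e^{c^2/2}$ in the limit of large $k$.

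## 1 Introduction

A simple problem shows why randomness helps when information is constrained. A binary word of random length is to be extended to an infinite sequence, revealing as little about the word as possible. If we append fair coin tosses, the length of the word stays hidden. If we append zeros, it is essentially disclosed. If only $m$ tosses are allowed, it can be blurred by about $m$ positions. A budget of randomness therefore has a price in information, and this paper determines that price.

The starting point is Belavkin's work [1] on maximization of expected utility subject to a constraint $F\le\lambda$ on an abstract information resource. His Theorem 1 derives mutual absolute continuity of a subfamily of solutions from strict convexity of the dual $F^*$. His Theorem 2 concludes that deterministic kernels are strictly sub-optimal when the constraint is active, and an example suggests that the separation may be infinite. These theorems do not estimate the gap. They also do not cover Shannon information with a fixed input distribution, whose dual is not strictly convex.

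For Shannon information and deterministic kernels, much has been proved since. Removing private randomness costs at most $\ln(1+\lambda)+O(1)$, and this is tight [4, 11, 15]; see also [5]. Li [14] found the optimal constant term. Flamich, Hill, Alajaji and Linder [10] determined the cost in each individual problem up to an additive constant, and also treated exponential code length costs. Fan [9] found the coefficient of $\ln n$ for memoryless problems. These results compare unlimited randomness with none, or with a random choice between two functions. We do not improve their constants. We treat the range between the two extremes, and general information functionals, for which we know of no earlier sharp results.

Section 2 fixes notation, and Section 3 represents an arbitrary kernel as an exact average of kernels with few outputs per input. Section 4 gives the criterion for mutual absolute continuity (Theorem 1). Section 5 begins with a uniform lower bound on the separation and its converse (Theorem 2). These two results are elementary. The main results follow: the largest separation for Shannon information (Theorem 3), the classification of general information functionals (Theorem 4), and the number of random bits needed in memoryless problems (Theorem 5). Section 6 discusses what remains open.

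## 2 Preliminaries

### 2.1 Variational problems for measures

Let $X$ and $Y$ be real linear spaces in duality, $X_+\subset X$ a convex cone, and $Y_+$ its dual cone. For $y,z\in Y_+$ write $z\ll y$ if $h\in X_+$ and $\langle h,y\rangle=0$ imply $\langle h,z\rangle=0$. For $X=L^\infty$ and $Y=L^1$ this is absolute continuity. For the Hermitian parts of a von Neumann algebra and its predual it is inclusion of supports.

An *information resource* is a closed convex functional $F:Y\to\mathbb R\cup\{\infty\}$ with $\varnothing\ne\operatorname{dom}F\subseteq Y_+$. Its dual is $F^*(w)=\sup_y\{\langle w,y\rangle-F(y)\}$, and $\partial F^*(w)$ is the set of maximizers. Elements of the sets $\partial F^*(w)$, $w\in X$, are called *regular solutions*.

Suppose that $y$ maximizes $\langle x,\cdot\rangle$ on $\{F\le\lambda\}$, where $\lambda>\inf F$, but not on $\operatorname{dom}F$. The Lagrange multiplier rule gives $y\in\partial F^*(\beta x)$ with $0<\beta<\infty$. Thus all solutions of properly constrained problems are regular.

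### 2.2 Kernels and information

A *problem* consists of standard Borel spaces $A$ (outputs) and $B$ (inputs), a probability measure $P$ on $B$, and a measurable utility $x:A\times B\to\mathbb R$ that is bounded above. A Markov kernel $K(da\mid b)$ defines a joint measure $p$, an output marginal $Q$ and an expected utility $\langle x,K\rangle=\int x\,dp$. Statements about inputs hold $P$-almost everywhere.

**Definition 1** ($k$-valued kernel). A kernel is *$k$-valued* if each $K(\cdot\mid b)$ is carried by at most $k$ points, which may depend on $b$.

Deterministic kernels are $1$-valued. An algorithm tossing at most $m$ coins defines a $2^m$-valued kernel.

Let $\phi:[0,\infty)\to\mathbb R$ be continuous and convex, with $\phi(0)=\phi(1)=0$, and suppose that $\psi(t):=\phi(t)/t\to\infty$ as $t\to\infty$. The function $\psi$ is continuous and non-decreasing on $(0,\infty)$. Define
$$I_\phi(K)=\int\phi(r)\,d(Q\otimes P)=\int\psi(r)\,dp,\qquad r=\frac{dp}{d(Q\otimes P)},$$
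and put $I_\phi(K)=\infty$ if $r$ does not exist. The condition $\phi(0)=0$ is only a normalization, since adding a multiple of $t-1$ to $\phi$ does not change $I_\phi$. Shannon information $I$ corresponds to $\psi=\ln$.

By the standard properties of $\phi$-divergences [7], $I_\phi$ is non-negative, convex in $K$, and does not increase when a function is applied to the output. For $v\ge0$ on $B$ put
$$\|v\|=\int v\,dP,\qquad \Phi(v)=\int v\,\psi(v/\|v\|)\,dP,\qquad\Phi(0)=0.$$
The functional $\Phi$ is non-negative and positively homogeneous. If $\sum_iv_i=1$, then
$$I_\phi\Bigl(\sum_iv_i\delta_{a_i}\Bigr)\le\sum_i\Phi(v_i),\qquad \Phi(v_i)\le\|v_i\|\,\psi(1/\|v_i\|).\tag{1}$$
Indeed, $\sum_i\Phi(v_i)$ is the information of the kernel that outputs the label $i$, and $v_i\le1$. We call $\sum_i\Phi(v_i)$ the *cost* of the sum $\sum_iv_i\delta_{a_i}$, also when $\sum_iv_i\le1$.

### 2.3 Optimal value functions

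Following [1], put
$$\overline x(\lambda)=\sup\{\langle x,K\rangle:I_\phi(K)\le\lambda\},\qquad \overline x^{-1}(\upsilon)=\inf\{I_\phi(K):\langle x,K\rangle\ge\upsilon\}.$$
Restricting to $k$-valued kernels defines $\overline x_k$ and $\overline x_k^{-1}$. The largest separation is described by
$$\Gamma_k(\lambda)=\sup\overline x_k^{-1}(\upsilon).$$
The supremum is over all problems and all $\upsilon\in\mathbb R$ for which some kernel has $\langle x,K\rangle\ge\upsilon$ and $I_\phi(K)\le\lambda$. Clearly $\Gamma_k$ is non-increasing in $k$.

The largest entropy of a non-negative integer random variable with mean at most $\mu$ is
$$g(\mu)=(1+\mu)\ln(1+\mu)-\mu\ln\mu,$$
and the geometric distribution attains it. The function $g$ is increasing and concave, and $\mu g'(\mu)=\mu\ln(1+1/\mu)\le\min\{1,g(\mu)\}$. We shall use the elementary bounds
$$g(\mu)\le1+\ln(1+\mu),\qquad g(c\mu)-g(\mu)\le(c-1)\min\{1,g(\mu)\}\quad(c\ge1),\tag{2}$$
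$$\mu\ln(e/\mu)\le g(\mu)\le\mu\ln(e^2/\mu)\quad(0<\mu\le1).\tag{3}$$

## 3 General properties of mixtures of $k$-valued kernels

Fix a kernel $K(da\mid b)=r(a,b)\,Q(da)$ with finite information. We construct random $k$-valued kernels whose mean is exactly $K$, so that every utility is preserved on average. The symbols $\mathbb E$ and $\Pr$ refer to the randomness of the construction, and $\mathbb E_p$ to the joint measure.

### 3.1 Sampling and completion

The first step is the two-point argument used in [15].

**Proposition 1** (Two realizations). *Let $\mathbf K$ be a random $k$-valued kernel with $\mathbb E\mathbf K=K$ and $I_\phi(\mathbf K)\le S$, where $\mathbb ES<\infty$. If $\langle x,K\rangle\ge\upsilon>-\infty$, then $\overline x_{2k}^{-1}(\upsilon)\le\mathbb ES$. Moreover, some realization has finite information and utility at least $\upsilon$.*

*Proof.* The variable $U=\langle x,\mathbf K\rangle$ is integrable with mean $\langle x,K\rangle$, which gives the last claim. The mean of $(U,S)$ lies in the convex hull of its finite values, hence in a possibly degenerate triangle spanned by three of them. Decrease the second coordinate until an edge is reached. The corresponding mixture of two realizations is $2k$-valued and has utility $\langle x,K\rangle$. By convexity, its information is at most $\mathbb ES$. ∎

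Next we weight independent samples by their likelihoods, as in importance sampling and in [8]. Different ranges of $r$ will receive different numbers of samples.

Let $0<\epsilon\le1/2$. Let $W_j$ be countably many disjoint measurable subsets of $A\times B$, and let $N_j$ be positive integers with $r\le\epsilon^3N_j/4$ on $W_j$. Draw $a_{ji}$, $1\le i\le N_j$, independently from $Q$, and put
$$u_{ji}(b)=\frac{(r1_{W_j})(a_{ji},b)}{N_j},\qquad G=\Bigl\{b:\sum_{j,i}u_{ji}(b)\le1+\epsilon\Bigr\},$$
$$v_{ji}=(1-\epsilon)1_Gu_{ji},\qquad L=\sum_{j,i}v_{ji}\delta_{a_{ji}}.$$

**Proposition 2** (Sampling). *We have $L(A\mid b)\le1$ and $\Pr(b\notin G\mid a_{ji}=a)\le\epsilon$. Moreover,
$$\mathbb EL(da\mid b)=(1-\gamma(a,b))\,K(da\mid b),$$
where $\epsilon\le\gamma\le2\epsilon$ on $\bigcup_jW_j$ and $\gamma=1$ elsewhere.*

*Proof.* The mass is at most $(1-\epsilon)(1+\epsilon)$. For fixed $b$, the terms $u_{ji}(b)$ are independent, lie in $[0,\epsilon^3/4]$, and have total mean at most $1$. Their sum with one term omitted has variance at most $\epsilon^3/4$, and it exceeds $1+\epsilon/2$ if $b\notin G$. Chebyshev's inequality gives the conditional bound. Finally, on $W_j$ we have $1-\gamma(a,b)=(1-\epsilon)\Pr(b\in G\mid a_{j1}=a)$. ∎

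One more output per input removes the bias. We select it by the Poisson functional representation [15]. The combination of the Mecke equation with Jensen's inequality below is also used in [14], for entropy.

**Proposition 3** (Completion). *Let $L$ be a random sub-Markov kernel with $\mathbb EL=(1-\gamma)K$, where $0<\epsilon\le\gamma\le1$. Let $\{C_l\}$ be a countable measurable partition of $A\times B$ with $\gamma r\le\epsilon\theta_l$ on $C_l$, and put $p_l=\int_{C_l}\gamma\,dp$. There is a random sum $L'=\sum_{i,l}v'_{il}\delta_{a'_i}$, with at most one atom per input, such that $L+L'$ is Markov and has mean $K$. For $0<\alpha<1$, the masses $q_{il}=\|v'_{il}\|$ satisfy*
$$\mathbb E\sum_iq_{il}=p_l,\qquad\mathbb E\sum_iq_{il}^{1-\alpha}\le c_\alpha\theta_l^\alpha p_l^{1-\alpha},\qquad c_\alpha=2\Bigl(\frac\alpha{1-\alpha}\Bigr)^\alpha.\tag{4}$$

*Proof.* Put $d(b)=1-L(A\mid b)$ and $\bar d(b)=\mathbb Ed(b)=\int\gamma r\,dQ\ge\epsilon$. For each $b$, the function $\rho=\gamma r/\bar d$ is a probability density with respect to $Q$. Also $\rho\le\theta_l$ on $C_l$.

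Let $\{(a'_i,\tau_i)\}$ be a Poisson process on $A\times(0,\infty)$ with intensity $Q\otimes dt$, independent of $L$. Let $i(b)$ minimize $\tau_i/\rho(a'_i,b)$. By the mapping theorem, the points $(a'_i,\tau_i/\rho(a'_i,b))$ with $\rho>0$ form a Poisson process with intensity $\rho(\cdot,b)Q\otimes dt$. Hence the minimum is a standard exponential variable, and $a'_{i(b)}$ has law $\rho(\cdot,b)Q$. Define
$$v'_{il}(b)=d(b)\,1\{i(b)=i\}\,1_{C_l}(a'_i,b).$$
Then $L+L'$ is Markov, $\mathbb EL'=\gamma K$, and the first identity in (4) holds.

An additional point $(a,t)$ would be selected at $b$ with probability $e^{-t/\rho(a,b)}$. The Mecke equation [13, Theorem 4.1] expresses the expected sum over the points as an integral over such an additional point. Together with Jensen's inequality it gives
$$\mathbb E\sum_iq_{il}^{1-\alpha}\le\int_0^\infty f_l(t)^{1-\alpha}dt,\qquad f_l(t)=\int_{C_l}\bar d\,e^{-t/\rho}\,d(Q\otimes P).$$
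Since $\rho\le\theta_l$ on $C_l$, we have $\int_0^\infty f_l(t)e^{t/(2\theta_l)}dt\le2p_l$. Hölder's inequality now yields
$$\int_0^\infty f_l^{1-\alpha}dt\le(2p_l)^{1-\alpha}\Bigl(\int_0^\infty e^{-(1-\alpha)t/(2\alpha\theta_l)}dt\Bigr)^\alpha=c_\alpha\theta_l^\alpha p_l^{1-\alpha}.\qquad∎$$

### 3.2 The cost for Shannon information

**Proposition 4** (Window index). *Let $\psi=\ln$ and $\langle x,K\rangle\ge\upsilon>-\infty$. For an integer $w\ge2$ put
$$k_w=32w^62^w,\qquad J=\max\{0,\lceil w^{-1}\log_2r\rceil-1\}.$$
Then $(w\ln2-1)\,\mathbb E_pJ\le I(K)$. If $H(J)$ is the entropy of $J$ under $p$, then, with an absolute constant $C$,*
$$\overline x_{k_w}^{-1}(\upsilon)\le I(K)+H(J)+C\frac{\ln w}{w^2},\qquad\overline x_2^{-1}(\upsilon)\le I(K)+H(J)+C\ln w.\tag{5}$$

*Proof.* On $\{J\ge1\}$ we have $\ln r>Jw\ln2$. On the remaining set,
$$\int_{J=0}\ln r\,dp\ge\int_{J=0}(1-1/r)\,dp\ge p(J=0)-1\ge-\mathbb E_pJ.$$
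This proves the first claim, and hence $H(J)<\infty$.

Let $W_j=\{J=j\}$ and $\pi_j=p(W_j)$. Sets of $p$-measure zero almost surely receive no mass and are ignored. Apply Proposition 2 with $\epsilon=w^{-2}$ and $N_j=4w^62^{(j+1)w}$. For $j\ge1$, each non-zero $u_{ji}(b)$ exceeds $1/N_0$, so at most $2N_0$ of them occur when $b\in G$. Thus $L$ has at most $3N_0$ atoms per input. After completion it has at most $4N_0=k_w/2$.

We use the inequality
$$q\ln(1/q)\le q\ln(1/c)+c-q\qquad(c>0).\tag{6}$$
Taking $q=\|v_{ji}\|$ and $c=\pi_j/N_j$, and using $v_{ji}\le r(a_{ji},\cdot)/N_j$, we get
$$\Phi(v_{ji})\le\int v_{ji}\ln\frac{r(a_{ji},\cdot)}{\pi_j}\,dP+\frac{\pi_j}{N_j}-\|v_{ji}\|.$$
The expected cost of $L$ is therefore at most
$$\int(1-\gamma)\ln(r/\pi_J)\,dp+2\epsilon.\tag{7}$$

Apply Proposition 3 with $C_0=\{r\le1\}$, $C_l=\{2^{l-1}<r\le2^l\}$ and $\theta_l=2^{l+1}$. Since $\ln y\le\sqrt y$,
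$$q\ln(1/q)\le q\ln(\theta_l/p_l)+\sqrt{qp_l/\theta_l}.$$
By (1) and (4) with $\alpha=1/2$, the expected cost of $L'$ is at most $\sum_lp_l[\ln(\theta_l/p_l)+2]$.

On $C_l$ we have $\ln\theta_l\le\ln r+\ln^-r+\ln4$, and $\int\ln^-r\,dp\le1/e$. Also $\sum_lp_l\le2\epsilon$. Each $W_j$ is a union of at most $w+1$ sets $C_l$. Applying (6) with $q=p_l$ and $c=\epsilon\pi_j/(w+1)$ bounds the expected cost of $L'$ by
$$\int\gamma\ln(r/\pi_J)\,dp+2\epsilon\ln\frac{w+1}\epsilon+O(\epsilon).\tag{8}$$
Add (7) and (8), and apply Proposition 1, to obtain the first inequality in (5). For the second, take $L=0$ and $\gamma=\epsilon=1$, and use (8) alone. ∎

## 4 Optimal measures

The property of the dual that governs mutual absolute continuity is strict monotonicity. Call $h\in X_+$ *visible* if $\langle h,z\rangle>0$ for some $z\in\operatorname{dom}F$.

**Theorem 1** (Mutual absolute continuity). *For an information resource $F$, the following are equivalent.*

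1. *$F^*(w+h)>F^*(w)$ whenever $h$ is visible and $\partial F^*(w)\ne\varnothing$.*
2. *$z\ll y$ for every $z\in\operatorname{dom}F$ and every regular solution $y$.*

*These conditions hold if $F^*$ is strictly convex. They imply that all regular solutions, for all utilities, are mutually absolutely continuous. If $Y$ is a Banach space and $X$ is its dual, they are equivalent to this last property.*

*Proof.* Assume 2, and let $y\in\partial F^*(w)$. A visible $h$ has $\langle h,y\rangle>0$, so
$$F^*(w+h)\ge F^*(w)+\langle h,y\rangle>F^*(w).$$

If 2 fails, there are $y\in\partial F^*(w)$ and a visible $h$ with $\langle h,y\rangle=0$. Since $\operatorname{dom}F\subseteq Y_+$, for $t\ge0$ we have
$$F^*(w-th)\le F^*(w)=\langle w-th,y\rangle-F(y)\le F^*(w-th).$$
Thus $F^*$ is constant on this ray, and $y\in\partial F^*(w-h)$. Condition 1 fails at $w-h$, and strict convexity fails as well.

Regular solutions belong to $\operatorname{dom}F$, so 2 makes them mutually absolutely continuous. In the Banach case they are dense in $\operatorname{dom}F$ by the Brøndsted–Rockafellar theorem [6]. If they are mutually absolutely continuous, then an $h\in X_+$ annihilating one of them annihilates all of them, and hence all of $\operatorname{dom}F$. This is 2. ∎

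**Remark 1.** Theorem 1 is an order-theoretic relative of the duality between essential smoothness and strict convexity [16, §26]. It concerns all regular solutions, whereas [1, Theorem 1] selects a subfamily for one utility.

The wording in [1] assumes non-negativity only along the family of that utility, and this is not sufficient. On $\mathbb R^2$ the function $F^*(u,v)=u^2+v^2+\frac14\sin^2u\,\sin v$ is strongly convex. The solutions for $x=(1,0)$ are $(2\beta,\frac14\sin^2\beta)\ge0$, and their support shrinks at $\beta=\pi$. This is why we require $\operatorname{dom}F\subseteq Y_+$.

## 5 Optimal Markov transition kernels

### 5.1 Uniform sub-optimality

The functionals $I_\phi$ do not satisfy the conditions of Theorem 1, because a solution may leave some outputs unused. Separation is instead decided by the slope of $\phi$ at zero. The role of this slope for supports of optimal choice rules is familiar in economics [3, 17].

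Let $0\le x\le1$, $\lambda>0$ and $\overline x(\lambda)<\sup\overline x$. The concave function $\overline x$ then has a supergradient $\beta^{-1}>0$ at $\lambda$. Put
$$\Delta_k=\overline x(\lambda)-\sup\{\langle x,K\rangle:I_\phi(K)\le\lambda,\ Q\text{ is carried by at most }k\text{ points}\}.$$
If $\Delta_k=0$, then $k$ outputs suffice altogether and there is no separation. Constant kernels have utility at most $\overline x(0)\le\overline x(\lambda)-\lambda/\beta$, so $\Delta_1\ge\lambda/\beta>0$.

**Theorem 2** (Uniform separation). *Under these assumptions,*
$$\overline x(\lambda)-\overline x_k(\lambda)\ge\min\Bigl\{\frac{\Delta_k}2,\ \max_{0\le t\le1}\Bigl(-\frac{\Delta_k}{2\beta}\phi(t)-t\Bigr)\Bigr\}.$$
*If $\psi(0+)=-\infty$, the right side is positive whenever $\Delta_k>0$, and in particular for $k=1$. If $\psi(0+)>-\infty$, there is a finite problem satisfying the assumptions in which a deterministic kernel is optimal.*

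*Proof.* Let $K$ be $k$-valued with $I_\phi(K)\le\lambda$. Let $1-z$ be the largest $Q$-mass of a set of at most $k$ points. Then $(Q\otimes P)(r=0)\ge z$.

If $z\le\Delta_k/2$, map all outputs outside this set to one of its points. Information does not increase, and utility falls by at most $z$. Hence $\langle x,K\rangle\le\overline x(\lambda)-\Delta_k/2$.

Otherwise consider $K_t=(1-t)K+tQ$, whose marginal is again $Q$. We have $\phi((1-t)r+t)\le(1-t)\phi(r)$, and on $\{r=0\}$ the left side equals $\phi(t)\le0$. Thus $I_\phi(K_t)\le\lambda+z\phi(t)$, and
$$\langle x,K\rangle-t\le\langle x,K_t\rangle\le\overline x(\lambda)+\beta^{-1}z\phi(t).$$
This proves the bound. Positivity follows by taking $t$ small.

Now let $\psi(0+)>-\infty$. Choose integers $m,n$ with $0<\psi(m)<\psi(mn)$, and let $c$ be a Lipschitz constant of $\phi$ on $[0,mn]$. Let $P$ be uniform on a set $B$ of $mn$ points, and let $A$ consist of the non-empty subsets $S\subseteq B$. Put $x(S,b)=\psi(1/P(S))$ for $b\in S$, and $x(S,b)=-2c$ otherwise.

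Let $\rho$ be a probability density on $B$, and put $s=\int_S\rho\,dP$. Jensen's inequality on $S$ and the Lipschitz bound give
$$\int\phi(\rho)\,dP\ge P(S)\phi\Bigl(\frac s{P(S)}\Bigr)-c(1-s)\ge\psi\Bigl(\frac1{P(S)}\Bigr)-2c(1-s)\ge\int x(S,\cdot)\rho\,dP.$$
Therefore $\langle x,K\rangle\le I_\phi(K)$ for all $K$. Equality holds for every kernel that sends $b$ to its block in a partition. A partition into $m$ equal blocks is thus optimal at $\lambda=\psi(m)$, while the partition into points has the larger utility $\psi(mn)$. An affine rescaling puts $x$ in $[0,1]$. ∎

For Shannon information the inner maximum equals $\frac{\Delta_k}{2\beta}e^{-1-2\beta/\Delta_k}$.

### 5.2 Padding problems

The worst-case lower bounds come from the problem described in the introduction. The idea of hiding the amount of information sent also underlies the deterministic lower bounds in [4, 14].

**Example 1** (Padding). Choose lengths $0=\ell_0<\ell_1<\cdots$ with positive probabilities $\pi_j$, and put $M_j=2^{\ell_j}$. An input of *level* $j$ is a binary word of length $\ell_j$, and has probability $\pi_j/M_j$. Outputs are infinite binary sequences, or words of the greatest length if there are finitely many levels.

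For $b$ of level $j$, put $x(a,b)=0$ if $a$ extends $b$, and $x(a,b)=-1/\pi_j$ otherwise. Appending fair coin tosses makes $Q$ uniform and gives
$$\langle x,K\rangle=0,\qquad I_\phi(K)=\sum_j\pi_j\psi(M_j).\tag{9}$$

### 5.3 The largest separation for Shannon information

**Theorem 3** (Price of bounded randomness). *Let $\psi=\ln$ and fix $\lambda_*>0$. As $k\to\infty$, uniformly in $\lambda\ge\lambda_*$,*
$$\Gamma_k(\lambda)=\lambda+g\Bigl(\frac\lambda{\ln k}\Bigr)+O\Bigl(\frac{\ln\ln k}{\ln k}\,\min\Bigl\{1,\,g\Bigl(\frac\lambda{\ln k}\Bigr)\Bigr\}\Bigr).$$

*Proof. Upper bound.* Let $w$ be the largest integer with $k_w\le k$, so that $w\ln2=\ln k-O(\ln\ln k)$. Proposition 4 gives
$$\Gamma_k(\lambda)\le\lambda+g\Bigl(\frac\lambda{w\ln2-1}\Bigr)+O\Bigl(\frac{\ln\ln k}{\ln^2k}\Bigr).$$
Apply (2) to the second term. The third is within the stated error, since $g(\mu)\ge\min\{1,\mu\}$ by (3).

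*Lower bound.* Let $n$ be the least power of two with $n\ge4k\ln k$. In Example 1 take $M_j=n^j$, and let the level $J$ be geometric with mean $\mu=\lambda/\ln n$. The information in (9) equals $\lambda$, and the input has entropy $H(b)=\lambda+g(\mu)$.

Let $K$ be $k$-valued with utility $0$, so that its output always extends its input. Let $j(a)$ be the lowest level at which the output $a$ is used, and put $D=J-j(a)\ge0$. At most $kn^{j-d}$ outputs are used at level $j-d$. Each of them extends exactly one of the $n^j$ words of level $j$. Hence $p(D=d\mid J=j)\le kn^{-d}$, and
$$\mathbb E_pD\le p(J\ge1)\,k\sum_{d\ge1}dn^{-d}\le\frac{4k}n\min\{1,\mu\}\le\frac{\min\{1,\mu\}}{\ln k}.$$
The pair $(a,D)$ determines $b$. Therefore, by (3),
$$H(b\mid a)\le g\Bigl(\frac{\min\{1,\mu\}}{\ln k}\Bigr)\le\frac{2+\ln\ln k}{\ln k}\,g(\min\{1,\mu\}).$$
This is within the stated error, and $I(K)=\lambda+g(\mu)-H(b\mid a)$. Finally $\ln n=\ln k+O(\ln\ln k)$, so (2) allows us to replace $g(\mu)$ by $g(\lambda/\ln k)$. ∎

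For fixed $\lambda$, the largest excess is thus asymptotic to $\lambda\ln\ln k/\ln k$. The least $k$ that guarantees an excess of at most $\delta$ satisfies $\ln k\sim(\lambda/\delta)\ln(1/\delta)$ as $\delta\to0$. If instead $k\to\infty$ and $\lambda/\ln k\to\infty$, the largest excess is $\ln(\lambda/\ln k)+1+o(1)$.

### 5.4 Finite and infinite separation

For general $\phi$ define
$$\kappa_s=\limsup_{t\to\infty}\frac{\psi(t\psi(t)^s)}{\psi(t)},\qquad\kappa=\kappa_1,\qquad\kappa_+=\lim_{s\downarrow1}\kappa_s.$$
For large $t$, the point $t'=t\psi(t)$ satisfies $t\psi(t)^2\le t'\psi(t')$. Hence
$$1\le\kappa\le\kappa_+\le\kappa_2\le\kappa^2.$$
In particular, $\kappa$ and $\kappa_+$ are both $1$, both in $(1,\infty)$, or both infinite.

**Theorem 4** (Classification). *Let $\lambda>0$.*

1. *We have $\kappa\lambda\le\lim_{k\to\infty}\Gamma_k(\lambda)\le\kappa_+\lambda$. In particular, $\Gamma_k(\lambda)\to\lambda$ if and only if $\kappa=1$.*
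2. *Suppose $\kappa<\infty$. In every problem, any finite utility attained with finite information is attained or exceeded by a deterministic kernel with finite information.*
3. *Suppose $\kappa=\infty$. There is a problem in which some kernel has utility $0$ and information at most $\lambda$, while every $k$-valued kernel, for every finite $k$, has utility $-\infty$ or infinite information.*

*Proof. Step 1: lower bounds.* Consider a $k$-valued kernel in Example 1. Let $e_j$ be its conditional probability of error at level $j$, so that $\langle x,K\rangle=-\sum_je_j$. For $j\ge1$ let $U_j$ be the set of outputs not used below level $j$, and put
$$E_j=\{(a,b):a\in U_j,\ b\text{ has level }j,\ a\text{ extends }b\}.$$
These sets are disjoint. We have $Q(U_j)\le\pi_{\ge j}:=\sum_{i\ge j}\pi_i$, and the complement of $U_j$ has at most $2kM_{j-1}$ points. Each output extends exactly one word of level $j$. Therefore
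$$(Q\otimes P)(E_j)\le\frac{\pi_{\ge j}\pi_j}{M_j},\qquad p(E_j)\ge s_j\pi_j,\qquad s_j:=1-e_j-\frac{2kM_{j-1}}{M_j}.$$

Choose numbers $0<\lambda_j\le1/8$ with $\sum_{j\ge1}\lambda_j\le\lambda$, and large numbers $t_j$. Let $M_j$ be the power of two in $(t_j/2,t_j]$, and put $\pi_j=\lambda_j/\psi(t_j)$. We take the $t_j$ increasing so fast that $M_j$ increases, $\pi_1<1/2$ and $\pi_{j+1}\le\pi_j/2$. Level $0$ receives the remaining probability. The information in (9) is then at most $\lambda$.

If $s_j\ge1/2$, then $s_jM_j/\pi_{\ge j}\ge t_j\psi(t_j)$. Jensen's inequality on $E_j$ gives
$$\int_{E_j}\phi(r)\,d(Q\otimes P)\ge s_j\lambda_j\frac{\psi(t_j\psi(t_j))}{\psi(t_j)}.\tag{10}$$

For the lower bound in 1, fix $k$ and use $m\ge8\lambda$ positive levels with $\lambda_j=\lambda/m$. Take the $t_j$ from a sequence realizing $\kappa$, and let $t_1$ and all ratios $t_j/t_{j-1}$ tend to infinity. For kernels of utility $0$ we have $e_j=0$, so $s_j\to1$. Put $E=\bigcup_jE_j$. By Jensen's inequality, the complement of $E$ contributes
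$$\int\phi(r1_{E^c})\,d(Q\otimes P)\ge\phi(1-p(E)),$$
and this bound tends to $0$ because $p(E)\le2\pi_1\to0$. Summing (10) gives $\Gamma_k(\lambda)\ge\kappa\lambda$.

For 3, use infinitely many levels with $\lambda_j=2^{-j}\min\{\lambda,1/8\}$. Choose $t_j$ so that $t_j/t_{j-1}\to\infty$ and the ratio in (10) is at least $2^j$. Finite utility implies $e_j\to0$, and hence $s_j\to1$. The sum of (10) over large $j$ then diverges. Since $\phi$ is bounded below, $I_\phi(K)=\infty$.

*Step 2: a substitute for additivity.* Let $\kappa<\infty$. Fix $s\in(1,2]$, $\alpha=1/s$, $\kappa'>\kappa_s$ and $\eta>1$. Choose $t_0$ so that $\psi_0:=\psi(t_0)\ge1$ and $\psi(t\psi(t)^s)\le\kappa'\psi(t)$ for $t\ge t_0$. Then
$$\psi(ty)\le\kappa'\bigl(\psi(t)+y^\alpha\bigr)\qquad(t\ge t_0,\ y>0).\tag{11}$$
This is immediate if $y\le\psi(t)^s$. Otherwise choose $t'>t$ with $\psi(t')=y^\alpha$, and observe that $\psi(ty)\le\psi(t'\psi(t')^s)\le\kappa'y^\alpha$.

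Let $I_\phi(K)\le\lambda$. Choose new points $t_l$ with $\psi(t_l)=\psi_0\eta^l$, and put
$$C_0=\{r\le t_0\},\qquad C_l=\{t_{l-1}<r\le t_l\},\qquad\lambda'=\lambda-\min\phi.$$
Then
$$\Lambda:=\int_{r>t_0}\psi(r)\,dp\le\lambda',\qquad p(r>t_l)\le\frac{\lambda'}{\psi_0\eta^l},\qquad\psi(t_l)\le\eta\psi(r)\ \text{ on }C_l\ (l\ge1).\tag{12}$$
Use (11) with $t=t_l$ and $y=1/(q_{il}t_l)$. By (1) and (4), any completion $L'$ based on this partition has expected cost at most
$$\kappa'\sum_l\Bigl[p_l\psi(t_l)+c_\alpha(\theta_l/t_l)^\alpha p_l^{1-\alpha}\Bigr].\tag{13}$$
For $L=0$, $\gamma=\epsilon=1$ and $\theta_l=t_l$, the kernel $L'$ is deterministic, and (13) is finite by (12). Since $\lambda$ is arbitrary, Proposition 1 proves 2.

*Step 3: the upper bound in 1.* Apply Proposition 2 with the single window $\{r\le t_n\}$, with $\epsilon=1/n$, and with $N=\lceil4n^3t_n\rceil$ samples $a_1,\dots,a_N$. Apply Proposition 3 with $\theta_l=2t_l$ for $l\le n$ and $\theta_l=nt_l$ for $l>n$. The kernel $L+L'$ is $(N+1)$-valued, and $N$ does not depend on $K$. Below, $o(1)$ refers to $n\to\infty$, uniformly over all problems and all $K$ with $I_\phi(K)\le\lambda$.

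For $l\le n$ we have $p_l\le2p(C_l)/n$. By (12), these terms of (13) total $O(n^{\alpha-1})$. For $l>n$, the second summands total $O(n^\alpha\eta^{-n(1-\alpha)})$. The expected cost of $L'$ is therefore at most
$$\kappa'\eta\int_{r>t_n}\psi(r)\,dp+o(1).\tag{14}$$

To estimate the cost of $L$, put
$$\rho=r(a_1,\cdot),\qquad S=G\cap\{\rho\le t_n\},\qquad\sigma=\int_S\rho\,dP\le1.$$
By symmetry, and since $\Phi$ is homogeneous and non-negative, the expected cost is at most
$$\mathbb E\,\Phi(\rho1_S)=\mathbb E\int_S\rho\,\psi(\rho/\sigma)\,dP.$$
Proposition 2 gives $\mathbb E(1-\sigma)\le\epsilon+p(r>t_n)=o(1)$. Split $S$ into $S'=S\cap\{\rho\le t_0\}$ and $S''=S\setminus S'$.

Let $\sigma''=\int_{S''}\rho\,dP\le\sigma$. By (11), the integral over $S''$ is at most $\kappa'\int_{S''}\phi(\rho)\,dP+\kappa'(\sigma'')^{1-\alpha}$. By (12) and Jensen's inequality, its expectation is at most
$$\kappa'\int_{t_0<r\le t_n}\psi(r)\,dp+\kappa'(\lambda'/\psi_0)^{1-\alpha}.\tag{15}$$

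The integral over $S'$ is at most $\sigma\psi(t_0/\sigma)\le\kappa'(\psi_0+1)$. Its difference from $\int_{S'}\phi(\rho)\,dP$ tends to zero uniformly as $\sigma\to1$, because $\sigma\phi(t/\sigma)$ is uniformly continuous for $(\sigma,t)\in[1/2,1]\times[0,t_0]$. Since $\phi$ is bounded on $[0,t_0]$, dropping the restriction to $G$ changes $\mathbb E\int_{S'}\phi(\rho)\,dP$ by $O(\epsilon)$. The expected integral over $S'$ is therefore at most
$$\int_{r\le t_0}\psi(r)\,dp+o(1)=I_\phi(K)-\Lambda+o(1).\tag{16}$$

Adding (14)–(16) bounds the expected cost of $L+L'$ by
$$\lambda+(\kappa'\eta-1)\Lambda+\kappa'(\lambda'/\psi_0)^{1-\alpha}+o(1).$$
Jensen's inequality for $r1_{\{r\le t_0\}}$ gives $\Lambda\le\lambda-\phi(1-p(r>t_0))$. By (12), this bound tends to $\lambda$ uniformly as $t_0\to\infty$. Apply Proposition 1, let $n\to\infty$, and then let $t_0\to\infty$. We obtain $\lim_k\Gamma_k(\lambda)\le\kappa'\eta\lambda$. Finally let $\eta\downarrow1$, $\kappa'\downarrow\kappa_s$ and $s\downarrow1$. ∎

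**Example 2** (The threshold). Suppose $\psi(t)\sim\exp(c(\ln t)^\tau)$ with $c>0$ and $0<\tau\le1$. Then $\ln\kappa_s=\lim_{v\to\infty}c[(v+scv^\tau)^\tau-v^\tau]$. Thus $\kappa=\kappa_+$, and
$$\lim_{k\to\infty}\Gamma_k(\lambda)=\begin{cases}\lambda,&\tau<1/2,\\ e^{c^2/2}\lambda,&\tau=1/2,\\ \infty,&\tau>1/2.\end{cases}$$
The last case includes $\chi^2$-information and all power divergences of order greater than one.

**Remark 2.** Shannon information has $\kappa=1$, so it admits no infinite separation for a fixed input distribution. This special case also follows from [15]. In the Cauchy example of [1], infinite information arises by varying the input distribution. With the Cauchy input fixed, the function $\lfloor b\rfloor$ has bounded error and finite entropy. Theorem 4 identifies exactly which functionals $I_\phi$ admit a fixed-input example.

**Remark 3.** The lower bounds in Theorems 3 and 4(1) are also approached by finite problems with an active constraint. For Theorem 3, condition the geometric level on $J\le m$ and let $m\to\infty$. In a finite problem, the $k$-valued kernels form a compact set on which $I_\phi$ is continuous. Hence $\overline x_k^{-1}(\upsilon)\to\overline x_k^{-1}(0)$ as $\upsilon\uparrow0$.

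### 5.5 Application: Random bits in memoryless problems

Let $A$ and $B$ be finite, $P>0$ and $\psi=\ln$. Fix $\upsilon$ with
$$\overline\upsilon_0:=\max_a\int x(a,\cdot)\,dP<\upsilon<\int\max_ax(a,\cdot)\,dP,$$
and put $\lambda=\overline x^{-1}(\upsilon)$. Consider $n$ independent copies of the problem, with additive utility. Let $\lambda_{n,k}$ be the least information of a $k$-valued kernel from $B^n$ to $A^n$ with utility at least $n\upsilon$.

**Theorem 5** (Memoryless separation). *Suppose that $\overline x^{-1}$ is not affine on $[\overline\upsilon_0,\upsilon]$. Then, uniformly in $n\ge1$ and $k\ge2$,*
$$\lambda_{n,k}=n\lambda+\ln\Bigl(1+\frac{\sqrt n}{\ln k}\Bigr)+O(1).$$

For bounded $k$ this agrees with [9], where the excluded affine case is also treated. Our lower bound uses the same change of measure as [9].

*Proof. Upper bound.* Apply Proposition 4 to the product of $n$ optimal kernels. Under $p$, the variable $\ln r$ has mean $n\lambda$ and variance $O(n)$. Hence $\mathbb E_p|J-j_0|\le1+O(\sqrt n/w)$ for some integer $j_0$. By (2),
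$$H(J)\le\ln2+g(\mathbb E_p|J-j_0|)\le\ln(1+\sqrt n/w)+O(1).$$
If $k\ge k_2$, use the first inequality in (5) with the largest $w$ such that $k_w\le k$. This $w$ is comparable to $\ln k$. Otherwise use the second inequality with $w=2$.

*Lower bound.* Rate-distortion duality [2, §2.5] provides $\beta\ge0$ and $Z:B\to(0,\infty)$ with the following two properties. The function $\imath(a,b)=\beta x(a,b)-\ln Z(b)$ satisfies $\sum_bP(b)e^{\imath(a,b)}\le1$ for every $a$. The affine function $\upsilon'\mapsto\beta\upsilon'-\int\ln Z\,dP$ lies below $\overline x^{-1}$ and equals it at $\upsilon$.

No $a$ has $\imath(a,\cdot)\equiv0$. Otherwise this affine function and $\overline x^{-1}$ would both vanish at $\int x(a,\cdot)\,dP\le\overline\upsilon_0$, and convexity would make $\overline x^{-1}$ affine on $[\overline\upsilon_0,\upsilon]$.

Extend $\imath$ additively to words, and put $V_a(b)=P^{\otimes n}(b)e^{\imath(a,b)}$. This is a product of sub-probability measures. There is a constant $C$ such that, for every $a\in A^n$ and every interval $T$ of length two,
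$$V_a\{b:\imath(a,b)\in T\}\le c_n:=C/\sqrt n.\tag{17}$$
Indeed, some letter occurs in $a$ at least $n/|A|$ times. If its function $\imath$ is constant, the constant is negative, and $V_a$ has exponentially small mass. Otherwise, normalize the factors, condition on the other coordinates, and apply the Berry–Esseen theorem to the coordinates carrying this letter.

Let $K$ be $k$-valued with utility at least $n\upsilon$. On the support of $p$ put
$$h=-\ln K(a\mid b),\qquad\xi=\ln\frac{K(a\mid b)}{Q(a)}-\imath(a,b).$$
Then $p(a,b)=Q(a)V_a(b)e^\xi$ and $\mathbb E_ph\le\ln k$. Moreover,
$$0\le\mathbb E_p\xi\le I(K)-n\lambda,$$
where the first inequality follows from $\mathbb E_pe^{-\xi}\le1$.

For fixed $a$, the conditions $y-1<\xi\le y$ and $\lfloor h\rfloor=i$ confine $\imath=-h-\xi-\ln Q(a)$ to an interval of length two. By (17), they have probability at most $c_ne^y$. Summing over $y,y-1,\dots$ gives
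$$p(\xi\le y,\ \lfloor h\rfloor=i)\le2c_ne^y\qquad(y\in\mathbb R).$$
Let $m_i=p(\lfloor h\rfloor=i)$. Given $\lfloor h\rfloor=i$, the variable $2c_ne^\xi/m_i$ stochastically dominates a uniform variable on $[0,1]$. Its logarithm therefore has mean at least $-1$. Averaging over $i$ and using (2), we obtain
$$\mathbb E_p\xi\ge-\ln(2c_n)-1-H(\lfloor h\rfloor)\ge\tfrac12\ln n-\ln(1+\ln k)-O(1).$$
Together with $\mathbb E_p\xi\ge0$, this proves the lower bound. ∎

The lower bound uses only $H(a\mid b)\le\ln k$. Optimal sampling from a distribution of entropy $H$ bits takes between $H$ and $H+2$ fair bits on average [12]. Among algorithms using at most $m\ge3$ fair bits on average, the least excess information is therefore $\ln(1+\sqrt n/m)+O(1)$. In particular, order $\sqrt n$ random bits are necessary and sufficient for a bounded excess.

## 6 Discussion

The two phenomena considered in [1] depend on opposite ends of the function defining information. Strict sub-optimality of deterministic kernels is governed by $\psi$ near zero. Infinite separation is governed by $\psi$ at infinity. By (11), it is impossible exactly when $\psi(ty)\le C(\psi(t)+y)$ for some $C$, all large $t$ and all $y>0$, which is a weak form of the additivity of the logarithm. When this inequality fails, no fixed number of coin tosses removes the infinite separation.

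Three questions remain open here. Theorem 4 gives the exact limiting factor only when $\kappa=\kappa_+$. Theorem 3 bounds the number of outputs for each input, and its counterpart for an average budget of random bits is not determined. Finally, only Theorem 1 covers non-commutative measures.
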